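\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eq}{\mathbf{e}_q}
\newcommand{\Nbar}{\overline{\mathcal N}}
\allowdisplaybreaks

\title{On the Bail-Out Optimal Dividend Problem\\ with an Unknown L\'evy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the dividend problem with capital injection and a bounded dividend rate when the surplus is known only to be a L\'evy process with finite mean. The insurer holds one continuous record of its past cash flow, of length $T$. Let $q$ be the discount rate and $\beta>1$ the unit price of capital. We measure the expected loss of value relative to the frictional cost that an informed insurer would bear. For fixed $\beta$ and $q$, we prove that the minimax relative loss is asymptotic to $\gamma_*\sqrt{(\beta-1)/(qT)}$ as $T\to\infty$, where $\gamma_*\approx0.17$ is explicit and does not depend on the rate bound. It is attained by a refraction-reflection strategy whose threshold is found by counting ruins in a back-test. For $T\ge(\beta-1)/q$, this strategy satisfies a bound of the same form with an absolute constant. For each fixed spectrally negative model satisfying the standard assumptions, its loss is $O(1/T)$.
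\end{abstract}

\section{Introduction}

In the bail-out version of de Finetti's problem, shareholders collect dividends from an insurance company and must cover all its deficits, at a price $\beta>1$ per unit. Avram et al.\ \cite{APP} solved this problem for a spectrally negative L\'evy surplus. P\'erez, Yamazaki and Yu \cite{PYY} bounded the dividend rate by a constant $\delta$ and proved that a \emph{refraction-reflection strategy} is optimal: pay at rate $\delta$ above a threshold, and inject capital only at zero. Their key observation is that the slope of the value function is $\beta$ times the Laplace transform of the ruin time of a refracted process. The dual model is treated in \cite{PYdual}. Noba \cite{Noba} allowed jumps of both signs, under additional hypotheses in the case of unbounded variation.

The form of this strategy does not depend on the shape of the L\'evy measure. Its threshold does, and an insurer does not know that measure. We ask how much of the optimal value can be secured from a single continuous record of length $T$, if nothing is assumed about the L\'evy process except a finite mean. We divide the expected loss by the \emph{frictional cost} of the optimal strategy, which is the amount by which its value falls short of the value without a rate bound and with $\beta=1$. This ratio is the \emph{relative regret}.

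The answer depends on the time $k:=(\beta-1)/q$, where $q$ is the discount rate. Holding a unit of capital for this long costs as much, in simple interest, as the loading paid to raise it. We replay the record for a company that starts at its threshold and is returned there after each ruin, and also at independent Poisson times of rate $q$. We then take the lowest threshold at which \emph{ruin occurs less often than once per $k$ units of time}. For $T=nk$, $n\in\mathbb N$, Theorem \ref{main} shows the following.
\begin{itemize}
\item The relative regret of this rule is at most an absolute constant times $\sqrt{k/T}$. The constant is the same for all L\'evy processes with finite mean, all initial capitals and all $q$, $\beta$, $\delta$.
\item For fixed $\beta$, as $n\to\infty$, its worst-case relative regret is asymptotic to $\gamma_*\sqrt{k/T}$, where
\begin{equation}\label{gamma}
\gamma_*:=\max_{z>0}z\,\Nbar(z)\approx0.17
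\end{equation}
and $\Nbar$ is the standard normal tail. No rule has a smaller constant, even if it is not of threshold type and continues to learn while it operates.
\end{itemize}
For each fixed model of \cite{PYY}, the same rule has regret $O(1/T)$ (Theorem \ref{fast}).

Statistical versions of related control problems have been studied before. Shimizu and Shiraishi \cite{SS} estimate the de Finetti barrier in a spectrally negative model, and \cite{BGMX,PYaoY} consider learning in diffusion models. The closest work in continuous time is by Christensen, Strauch and Trottner \cite{CST}. For a long-run average reflection problem and a fixed L\'evy process, they obtain regret of order $T^{-p/(2p+2)}$ under $p\ge2$ moments, and $\sqrt{\log T/T}$ for bounded jumps. Sample bounds for multi-period inventory models are given in \cite{LRS,CSL,QSZ}. For the one-period newsvendor problem, Besbes and Mouchtaki \cite{BM} found the exact minimax relative regret. We borrow their criterion and their idea of writing the regret as an integral over levels; the number \eqref{gamma} also occurs in their asymptotics. We do not know of an earlier sharp minimax constant, or of a guarantee uniform over all L\'evy processes with finite mean, for a dividend problem.

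The upper bound is proved in two steps.
\begin{itemize}
\item[(1)] We apply the slope identity of \cite{PYY} at every threshold, not only at the optimal one. This turns the regret into an integral, over thresholds, of the error probabilities of tests on the mean of a renewal process.
\item[(2)] We bound the integrated variances of these tests by the optimal frictional cost, with no loss in the constant.
\end{itemize}
The difficulty lies in the second step, and it is caused by the rate bound. The surplus can make long excursions above the threshold, so the times between ruins can be much more dispersed than exponential times. No threshold-by-threshold comparison with a Poisson model is therefore available. However, these excursions also force every strategy to hold idle capital. Lemma \ref{key} shows that this cost pays for all the excess variance.

Section \ref{sec_prelim} formulates the problem. Section \ref{sec_rr} computes the cost of refraction-reflection strategies, and Section \ref{sec_select} defines the data-driven threshold. Section \ref{sec_verify} proves its minimax optimality. Section \ref{sec_sn} gives the faster rate in the spectrally negative case, and Section \ref{sec_conc} concludes.

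\section{Preliminaries}\label{sec_prelim}

\subsection{L\'evy Processes and Frictional Costs}

Fix $q>0$, $\beta>1$ and $\delta\in(0,\infty)$. Let $\mathcal X$ be the class of all real L\'evy processes $X$ with $X_0=0$ and $\E|X_1|<\infty$. We write $\mu:=\E X_1$, $\sigma$ for the Gaussian coefficient and $\Pi$ for the L\'evy measure. Recall that $\E\sup_{s\le t}|X_s|$ is finite and grows at most linearly in $t$. With $\eq$ an independent exponential time of rate $q$, put
\[
Y_t:=X_t-\delta t,\qquad Q_t:=Y_t-\inf_{s\le t}Y_s,\qquad Q:=Q_{\eq}.
\]

Let $x\ge0$ be the initial capital. A strategy $\pi=(L,R)$ is adapted to a filtration in which $X$ is a L\'evy process. The dividends are $L_t=\int_0^t\ell_s\diff s$ with $0\le\ell\le\delta$. The injections $R$ are nondecreasing and right-continuous, with $R_{0-}=0$. The strategy is admissible if $V:=x+X-L+R\ge0$ and $\E R_{\eq}<\infty$. Set
\[
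A(\pi):=\E\int_0^\infty e^{-qt}\diff L_t,\qquad B(\pi):=\E\int_{[0,\infty)}e^{-qt}\diff R_t,\qquad H(\pi):=\E V_{\eq}.
\]
The value of $\pi$ is $v_\pi(x):=A(\pi)-\beta B(\pi)$, and $v(x)$ is its supremum over admissible strategies. As $A(\pi)=\E L_{\eq}$ and $B(\pi)=\E R_{\eq}$, we have
\begin{equation}\label{balance}
H(\pi)=x+\mu/q-A(\pi)+B(\pi).
\end{equation}
Hence $v_\pi(x)=x+\mu/q-C(\pi)$, where
\[
C(\pi):=H(\pi)+(\beta-1)B(\pi)\ge0
\]
is the \emph{frictional cost}: interest forgone on the surplus, plus the loading on injections. Its infimum is $C^*:=x+\mu/q-v(x)$.

\subsection{Bail-Out Optimal Dividend with an Unknown Model}

Let $k=(\beta-1)/q$ and $T=nk$ with $n\in\mathbb N$. Any record of length at least $k$ can be shortened to such a length. The insurer knows $q,\beta,\delta,x$ and a record $(\tilde X_t)_{t\le T}$, where $\tilde X$ is an independent copy of $X$. The past increments of the company's own cash flow, before dividends and injections, form such a record.

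A \emph{rule} $\pi$ determines $(L_t,R_t)$ measurably from these data, an independent source of randomness and $(X_s)_{s\le t}$. It must be admissible for every $X\in\mathcal X$. Its value $v_\pi(x)$ includes the expectation over the record. With $0/0:=0$, define
\[
\mathcal R_n(\pi):=\sup_{X\in\mathcal X,\ x\ge0}\frac{v(x)-v_\pi(x)}{C^*},\qquad \mathcal R_n:=\inf_{\text{rules }\pi}\mathcal R_n(\pi).
\]
Note that $v(x)-v_\pi(x)=C(\pi)-C^*$. Below, $K$ denotes absolute constants and $K_\beta$ denotes constants depending only on $\beta$. Both may change from line to line.

\section{Refraction-Reflection Strategies}\label{sec_rr}

We need the refracted process of \cite{KL} and the refracted-reflected process of \cite{PYrr} for an arbitrary driving path. Let $f$ be c\`adl\`ag and $b\ge0$. The \emph{refraction-reflection problem} asks for $L_t=\int_0^t\ell_s\diff s$ such that, with $R_t:=\sup_{s\le t}(L_s-f_s)^+$ and $U:=f-L+R$,
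\begin{equation}\label{refr}
\delta 1_{\{U_t>b\}}\le\ell_t\le\delta 1_{\{U_t\ge b\}}\qquad\text{for a.e. }t.
\end{equation}
Here $U\ge0$ and $\diff R$ is carried by $\{U=0\}$. The \emph{refraction problem} is the same with $R\equiv0$.

\begin{lemma}\label{path}
(i) Both problems have a solution. For the refraction problem, and for the refraction-reflection problem with $b>0$, it is unique, non-anticipating and continuous in $(f,b)$ for locally uniform convergence.

(ii) In both problems, adding a constant $a\ge0$ to $f$, or to $b$, increases each $U_t$ by an amount in $[0,a]$.

(iii) In the refraction-reflection problem, $L_t$ is nonincreasing in $b>0$.
\end{lemma}

\begin{proof}
Take solutions for $(f,b)$ and $(f',b')$, and put $D:=(L-R)-(L'-R')$. Suppose that $a\ge0$, $f-f'\le a$ and $(f-b)-(f'-b')\le a$. On $\{D>a\}$ we have $U<U'$ and $U-b<U'-b'$, so $\diff R'=0$ and $\ell\le\ell'$ there. Thus $\diff D\le0$ on this set, including at jumps into it. Since $D_{0-}=0$, it follows that $D\le a$. This proves (ii) and the uniqueness of $L-R$. When $b>0$, the measures $\diff L$ and $\diff R$ are mutually singular, so each is unique.

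For existence, replace \eqref{refr} by $\ell=\delta\min\{1,j(U-b)^+\}$. This equation is Lipschitz and is solved by Picard iteration. The solutions $L^j$ are $\delta$-Lipschitz, so they converge locally uniformly along a subsequence, together with $R^j$ and $U^j$. Every limit satisfies \eqref{refr}, by Fatou's lemma. Where uniqueness holds, the whole sequence converges, so the solution is non-anticipating. The same compactness argument gives continuity in $(f,b)$.

For (iii), let $f=f'$ and $0<b<b'$. If $U_t>b$ or $U'_t<b'$, then $\ell'_t\le\ell_t$. At any other time, (ii) gives $U_t=b$ and $U_t'=b'$. Then $D=U'-U$ is at its maximum, and $R,R'$ are constant just after $t$. As $D$ is differentiable almost everywhere, $\ell_t=\ell'_t$ at almost all such times.
\end{proof}

By uniqueness, the refracted process driven by a L\'evy process is strong Markov. For $b>0$, let $\pi^b=(L^b,R^b)$ solve the refraction-reflection problem for $f=x+X$. Let $\pi^0$ be its monotone limit as $b\downarrow0$. Since $R^b_t\le\delta t+\sup_{s\le t}|X_s|$, these strategies are admissible. The corresponding functions $A(b),B(b),H(b),C(b)$ are continuous on $[0,\infty)$, by dominated convergence.

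The choice $L_t=\delta t$ solves the problem for $b=0$, with surplus $\max\{x+Y_t,Q_t\}$. By Lemma \ref{path}(ii), this is also the surplus of $\pi^0$. Every admissible surplus $V$ dominates it, because $V\ge0$ and $V-Y$ is nondecreasing. Using Lemma \ref{path}(ii) once more, we obtain
\begin{equation}\label{Hfacts}
H(\pi)\ge H(0)\ge\E Q,\qquad 0\le\diff H(y)\le\diff y .
\end{equation}

Let $Z$ be the refracted process for $f=X$ and level $0$. For $b>0$, define $\kappa_b:=\inf\{t:Z_t<-b\}$ and
\[
\nu(b):=\E e^{-q\kappa_b}=\p\Big(\inf_{t\le\eq}Z_t<-b\Big),\qquad \theta(b):=\frac{(\beta-1)\nu(b)}{1-\nu(b)}.
\]
Thus $\kappa_b$ is the ruin time of a company that starts at $b$ and refracts at $b$. We have $\nu(b)<1$. The function $\theta$ is nonincreasing and right-continuous, and vanishes at infinity. Put
\[
b^*:=\inf\{b>0:\theta(b)\le1\}=\inf\{b>0:\beta\nu(b)\le1\}<\infty .
\]

The next lemma says that $\pi^b$ is optimal when the price of capital is $1/\nu(b)$. Under their respective hypotheses, this is the theorem of \cite{PYY} and of \cite{Noba}. We need it on all of $\mathcal X$, so we include a proof, built on the slope identity of \cite{PYY}.

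\begin{lemma}\label{support}
For every $X\in\mathcal X$, $b>0$ and admissible $\pi$,
\begin{equation}\label{supp}
\theta(b)H(\pi)+(\beta-1)B(\pi)\ge\theta(b)H(b)+(\beta-1)B(b).
\end{equation}
\end{lemma}

\begin{proof}
Write $\nu=\nu(b)$. By \eqref{balance}, the claim is equivalent to
\begin{equation}\label{supp2}
\nu A(\pi)-B(\pi)\le\nu A(b)-B(b).
\end{equation}

Step (i): Suppose that $\sigma>0$ and $\lambda:=\Pi(\R)<\infty$. Let $c$ be the drift between jumps. Let $w(y):=\E e^{-q\kappa}$, where $\kappa$ is the first passage time below $0$ of the process started at $y$ and refracted at $b$. Then $w=1$ on $(-\infty,0]$ and $w(b)=\nu$. By Lemma \ref{path}(ii), $w$ is nonincreasing.

Before its first jump, the process is a diffusion $\Xi$ with coefficient $\sigma$ and drift $c-\delta1_{\{y>b\}}$. If $\tau$ is the hitting time of $0$ by $\Xi$, conditioning on the first jump gives
\[
w(y)=\E_y\Big[e^{-(q+\lambda)\tau}+\int_0^\tau e^{-(q+\lambda)t}\int w(\Xi_t+z)\Pi(\diff z)\,\diff t\Big],\qquad y\ge0.
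\]
By the Green function formula for one-dimensional diffusions, $w$ is $C^1$ on $[0,\infty)$, $w'$ is locally Lipschitz there, and
\begin{equation}\label{ode}
\tfrac12\sigma^2w''(y)+(c-\delta1_{\{y>b\}})w'(y)+\int[w(y+z)-w(y)]\Pi(\diff z)=qw(y)\quad\text{a.e. on }(0,\infty).
\end{equation}
Put $g(y):=g(0)+\int_0^yw(z)\diff z$ for $y\in\R$, and, for $y\ge0$,
\[
\Gamma(y):=\tfrac12\sigma^2w'(y)+cw(y)+\delta(\nu-w(y))^++\int[g(y+z)-g(y)]\Pi(\diff z)-qg(y).
\]
Monotonicity of $w$ gives $(\nu-w(y))^+=(\nu-w(y))1_{\{y>b\}}$. So $\Gamma$ is locally Lipschitz, and $\Gamma'=0$ a.e.\ by \eqref{ode}. Choose $g(0)$ so that $\Gamma\equiv0$.

The function $g$ is $1$-Lipschitz on $\R$ and $C^2$ on $[0,\infty)$. It\^o's formula and the compensation formula yield
\[
g(x)=\E\Big[e^{-qt}g(V_t)+\int_0^te^{-qs}\big\{\ell_sw(V_s)+\delta(\nu-w(V_s))^+\big\}\diff s-\int_{[0,t]}e^{-qs}\diff R^g_s\Big].
\]
Here $R^g$ has continuous part $\int w(V)\diff R^c$ and jumps $g(V_s)-g(V_s-\triangle R_s)$. The term in braces is at least $\nu\ell_s$, and $\diff R^g\le\diff R$. Both are equalities for $\pi^b$. Admissibility gives $e^{-qt}\E|g(V_t)|\to0$. Hence $\nu A(\pi)-B(\pi)\le g(x)$, with equality for $\pi^b$.

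Step (ii): For general $X$, form $X^j$ by removing the compensated jumps of size less than $1/j$ and adding $1/j$ times an independent Brownian motion. Let $M^j_t:=\sup_{s\le t}|X^j_s-X_s|$. By Doob's inequality, $\E M^j_{\eq}\to0$. Along a subsequence, $X^j\to X$ locally uniformly almost surely. The strategy $(L,R+M^j)$ is admissible for $X^j$, so Step (i) applies to it.

By Lemma \ref{path}(i), the values of $A(b)$ and $B(b)$ for $X^j$ converge to those for $X$. The same holds for $\nu(b)$ at each continuity point of $\nu$. This proves \eqref{supp2} at such points, and right-continuity in $b$ gives it everywhere.
\end{proof}

\begin{proposition}\label{repr}
For every $X\in\mathcal X$ and $x\ge0$, we have $C^*=C(b^*)$ and
\begin{align}
C(b)-C^*&=\int_{b^*}^b(1-\theta(y))\,\diff H(y),\qquad b\ge0,\label{excess}\\
C^*&\ge H(0)+\int_0^\infty(1\wedge\theta(y))\,\diff H(y).\label{budget}
\end{align}
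\end{proposition}

\begin{proof}
Suppose $b^*>0$. Then \eqref{supp} holds at $b^*$ with the coefficient $\theta(b^*)\le1$ and, by continuity, with $\theta(b^*-)\ge1$. It therefore holds with the coefficient $1$. If $b^*=0$, it holds with $\theta(0+)\le1$, and we add $1-\theta(0+)$ times the inequality $H(\pi)\ge H(0)$. In both cases $C^*=C(b^*)$.

For $0<b<b'$, two applications of \eqref{supp} give
\[
\theta(b')[H(b')-H(b)]\le(\beta-1)[B(b)-B(b')]\le\theta(b)[H(b')-H(b)].
\]
Since $\theta$ is monotone and $H$ is continuous, Riemann sums show that $(\beta-1)\diff B=-\theta\,\diff H$ on $(0,\infty)$. Together with continuity at $0$, this gives \eqref{excess}. As $B\ge0$, it also gives $(\beta-1)B(b^*)\ge\int_{b^*}^\infty\theta\,\diff H$, which is \eqref{budget}.
\end{proof}

\section{Selection of the Threshold from the Record}\label{sec_select}

Take an independent Poisson clock of rate $q$. Let $Z^z$ start at $z$, evolve as the refracted process at level $0$ driven by $\tilde X$, and jump to $0$ at each ring of the clock. By Lemma \ref{path}(ii),
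\begin{equation}\label{order}
Z^z\le Z^0+z^+ .
\end{equation}
For $y>0$, let $\xi^z(y):=\inf\{t:Z^z_t<-y\}$ and $\xi(y):=\xi^0(y)$.

The \emph{back-test at level $y$} runs $Z^0$ until $\xi(y)$ and registers a ruin. It then starts a new run from $0$, using the remaining path and clock, and so on. Adding $y$ to this process gives the surplus described in the introduction. Let $S_j(y)$ be the time of the $j$th ruin, with $S_0(y)=0$. It is a sum of $j$ independent copies of $\xi(y)$. Our rule is
\begin{equation}\label{rule}
\hat\pi:=\pi^{\hat b},\qquad \hat b:=\inf\{y>0:S_n(y)>T\}.
\end{equation}
This uses $\tilde X$ only on $[0,T]$; we run the back-tests beyond $T$ only for the analysis. We have $\hat b<\infty$ because $Z^0$ is bounded on $[0,T]$.

\begin{lemma}\label{backtest}
(i) For each $j$, the map $y\mapsto S_j(y)$ is nondecreasing, path by path.

(ii) If $\theta(y)=0$, then $\xi(y)=\infty$ a.s. If $\theta(y)>0$, then
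\[
F(y):=\E\xi(y)=k/\theta(y),\qquad \E\big[\xi(y)^j\big]\le j!\,(1/q+F(y))^j,\quad j\in\mathbb N.
\]

(iii) If $\theta(y)>0$, the probability measure
\[
\rho_y(\diff z):=\frac1{F(y)}\E\int_0^{\xi(y)}1_{\{Z^0_t\in\diff z\}}\diff t
\]
is stochastically dominated by the law of $Q$.
\end{lemma}

\begin{proof}
Let $\tilde Y_t:=\tilde X_t-\delta t$. Let $r_t$ be the last ring in $[0,t]$, or $0$ if there is none, and put $\tilde Q_t:=\sup_{r_t\le s\le t}(\tilde Y_t-\tilde Y_s)$. A back-test has the increments of $\tilde Y$ while it is positive, and every ring or ruin sends it to $0$. Hence every back-test is bounded above by $\tilde Q$.

(i) Let $y<y'$, and let $t$ be a ruin time at level $y'$. On $[r_t,t]$, the difference between that back-test and $\tilde Y$ is nondecreasing. The back-test is at least $-y'$ before $t$, and its value at $t$ before the restart is at most $-y'$. Thus $\tilde Q_t=0$, and the back-test at level $y$ is nonpositive at time $t$. The same is true at time $0$. By \eqref{order}, there is a ruin at level $y$ in $(S_i(y'),S_{i+1}(y')]$ whenever $S_{i+1}(y')<\infty$. Induction gives the claim.

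(ii) Starting from $0$, ruin precedes the next ring with probability $\nu(y)$. The earlier of the two occurs after a mean time $(1-\nu(y))/q$. Wald's identity gives $F(y)=(1-\nu(y))/(q\nu(y))=k/\theta(y)$; this is the familiar formula for passage times under resetting, cf.\ \cite{EM}. Waiting for one ring shows that $\E\xi^z(y)\le1/q+F(y)$ for all $z$. The moment bound follows by induction from $\xi^j=j\int_0^\xi(\xi-t)^{j-1}\diff t$ and the Markov property.

(iii) By the renewal-reward theorem, the long-run fraction of time that the back-test spends above $s\ge0$ is $\rho_y((s,\infty))$. For $\tilde Q$, which regenerates at the rings, this fraction is $\p(Q>s)$.
\end{proof}

Put $G_j(y):=\p(S_j(y)\le T)$. Let $p_n(y):=1-G_n(y)$ for $y<b^*$, and $p_n(y):=G_n(y)$ for $y\ge b^*$. By Lemma \ref{backtest}(i), we have $S_n(y)\le T$ for $y<\hat b$ and $S_n(y)>T$ for $y>\hat b$. Since $\hat b$ is independent of $X$ and $\diff H$ has no atoms, \eqref{excess} and Fubini's theorem give
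\begin{equation}\label{regret}
v(x)-v_{\hat\pi}(x)=\int_0^\infty|\theta(y)-1|\,p_n(y)\,\diff H(y).
\end{equation}

\begin{remark}\label{test}
Suppose $\theta(y)>0$, and set
\[
m(y):=\E[\xi(y)^2]/F(y)^2.
\]
The variable $S_n(y)/(nF(y))$ has mean $1$ and variance $(m(y)-1)/n$. Since $T/(nF(y))=\theta(y)$, the number $p_n(y)$ is at most the probability that it deviates from its mean by $|\theta(y)-1|$ or more in one prescribed direction.
\end{remark}

\section{Verification of Minimax Optimality}\label{sec_verify}

We now state the main result.

\begin{theorem}\label{main}
Let $q>0$, $\beta>1$, $\delta\in(0,\infty)$ and $T=n(\beta-1)/q$ with $n\in\mathbb N$.

(i) The rule \eqref{rule} satisfies
\[
\mathcal R_n(\hat\pi)\le\frac1{2\sqrt n}+\frac K{n^{3/4}}\qquad\text{and}\qquad\mathcal R_n(\hat\pi)\le\frac{\gamma_*}{\sqrt n}+\frac{K_\beta}{n^{3/4}},
\]
where $K$ is an absolute constant and $K_\beta$ depends only on $\beta$.

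(ii) The minimax relative regret satisfies
\[
\mathcal R_n\ge\frac1{14}\Big(n+\frac1{\beta-1}\Big)^{-1/2}\qquad\text{and}\qquad\liminf_{n\to\infty}\sqrt n\,\mathcal R_n\ge\gamma_* .
\]
These bounds remain true if $x=0$ and $X$ is known to be a Cram\'er--Lundberg process with claims of constant size and premium rate greater than $\delta$.

In particular, for fixed $q,\beta,\delta$, both $\sqrt n\,\mathcal R_n$ and $\sqrt n\,\mathcal R_n(\hat\pi)$ converge to $\gamma_*$.
\end{theorem}

The sharp constant comes from the next lemma. An exponential variable has $m=2$. Near $\theta=1$, the lemma says that the tests are on average no worse than in that case, once the average is normalized by $C^*$.

\begin{lemma}\label{key}
For every $\lambda\in(0,1]$,
\begin{equation}\label{keyineq}
\int_{\{\theta\ge\lambda\}}\frac{m(y)}{2\theta(y)}\,\diff H(y)\le\frac{C^*}{\lambda^2}.
\end{equation}
Moreover, $m(y)\le4+2\E Q/y$ whenever $\theta(y)>0$.
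\end{lemma}

\begin{proof}
Let $0<y\le b$ with $\theta(b)>0$. We first show that
\begin{equation}\label{descent}
\xi^z(y)\le S_j(b),\qquad j:=\lceil(y+z^+)/b\rceil .
\end{equation}
Compare $Z^z$ with the successive runs of the back-test at level $b$. Each run ends at or below $-b$. So \eqref{order} and induction show that, from the start of the $i$th run, $Z^z$ exceeds that run (continued without restart) by at most $(z^+-(i-1)b)^+$. For $i=j$, this is at most $b-y$. Thus $Z^z<-y$ whenever the $j$th run is below $-b$, which proves \eqref{descent}.

By the Markov property, \eqref{descent} and Lemma \ref{backtest}(iii),
\[
\E[\xi(y)^2]=2F(y)\int\E\xi^z(y)\,\rho_y(\diff z)\le2F(y)F(b)\,a_b(y),\qquad a_b(y):=\E\Big\lceil\frac{y+Q}b\Big\rceil .
\]
Equivalently,
\begin{equation}\label{mbound}
\frac{m(y)}{2\theta(y)}\le\frac{a_b(y)}{\theta(b)}.
\end{equation}
Taking $b=y$ gives the last assertion of the lemma.

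For $s\ge0$, we have the identity $\int_0^b(\lceil(y+s)/b\rceil-1)\diff y=s$. Since $a_b\ge1$, \eqref{Hfacts} gives
\[
\int_0^ba_b\,\diff H\le H(b)-H(0)+\int_0^b(a_b(y)-1)\diff y=H(b)-H(0)+\E Q\le H(b).
\]
If $\theta(b)\ge\lambda$, then \eqref{budget} gives $C^*\ge\lambda H(b)$. With \eqref{mbound}, this yields $\int_0^b\frac m{2\theta}\diff H\le C^*/\lambda^2$. Finally, let $b$ increase to the right endpoint of $\{\theta\ge\lambda\}$.
\end{proof}

We next show that thresholds with $\theta$ far from $1$ contribute little to \eqref{regret}.

\begin{lemma}\label{outside}
For $n\in\mathbb N$ and $0<\varepsilon\le1/2$,
\[
\int_{\{|\theta-1|>\varepsilon\}}|\theta-1|\,p_n\,\diff H\le\frac{K}{n\varepsilon}\,C^* .
\]
\end{lemma}

\begin{proof}
Step (i): Suppose $\theta\ge1/2$ and $|\theta-1|>\varepsilon$. By Remark \ref{test} and Chebyshev's inequality,
\[
|\theta-1|\,p_n\le\frac m{n|\theta-1|}\le\frac3{n\varepsilon}\cdot\frac m{2\theta}.
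\]
By \eqref{keyineq}, this region contributes at most $12C^*/(n\varepsilon)$. With $b_1:=\inf\{y>0:\theta(y)<1/2\}$, it remains to prove that
\begin{equation}\label{tailgoal}
\int_{b_1}^\infty G_n\,\diff H\le KC^*/n .
\end{equation}

Step (ii): We claim that
\begin{equation}\label{shift}
\E G_n(y+Q)\le n\theta(y)G_{n-1}(y),\qquad y>0.
\end{equation}
Both sides vanish if $\theta(y)=0$, so let $\theta(y)>0$. By \eqref{order}, $\xi^z(y)\le\xi(y+z^+)$. Separating the first run from the other $n-1$, we obtain
\[
G_n(y+z^+)\le\p(\xi^z(y)\le T)\,G_{n-1}(y).
\]
The Markov property also gives
\[
\int\p(\xi^z(y)\le T)\rho_y(\diff z)=\frac{\E[\xi(y)\wedge T]}{F(y)}\le n\theta(y).
\]
As $G_n$ is nonincreasing, \eqref{shift} now follows from Lemma \ref{backtest}(iii).

Let $y_0\ge b_1$ and $\bar G:=\sup_{y>y_0}G_{n-1}(y)$. For $s\ge0$, monotonicity gives $\int_{y_0}^\infty[G_n(y)-G_n(y+s)]\diff y\le s\bar G$. Using \eqref{Hfacts}, \eqref{shift} and \eqref{budget}, we get
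\begin{align}
\int_{y_0}^\infty G_n\,\diff H&\le\int_{y_0}^\infty\E G_n(y+Q)\,\diff H(y)+\int_{y_0}^\infty[G_n(y)-\E G_n(y+Q)]\diff y\notag\\
&\le\bar G\Big(n\int_{y_0}^\infty\theta\,\diff H+\E Q\Big)\le n\bar GC^*.\label{tail}
\end{align}
With $y_0=b_1$, this proves \eqref{tailgoal} for $n\le3$.

Step (iii): Let $n\ge4$. A sum $S$ of $j$ independent copies of a variable $\xi\ge0$ satisfies
\[
\p(S\le\E S-t)\le\exp\{-t^2/(2j\E\xi^2)\},\qquad t>0,
\]
by Chernoff's bound and the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Fix $h>C^*$, so that $h>\E Q$. Let $y>b_1$ with $\theta(y)>0$. Then $T\le nF(y)/2\le\frac23(n-1)F(y)$, and Lemma \ref{key} gives $m(y)\le6\max\{1,h/y\}$. Hence
\[
G_n(y)\le G_{n-1}(y)\le\exp\Big\{-\frac{n-1}{18m(y)}\Big\}\le\exp\Big\{-\frac{n-1}{108}\min\Big(1,\frac yh\Big)\Big\}.
\]
The final bound also holds when $\theta(y)=0$. Take $y_0=\max\{b_1,h\}$. Using $\diff H\le\diff y$ on $(b_1,y_0)$ and \eqref{tail} beyond it, we obtain
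\[
\int_{b_1}^\infty G_n\,\diff H\le\frac{108h}{n-1}+ne^{-(n-1)/108}C^*.
\]
Letting $h\downarrow C^*$ proves \eqref{tailgoal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Put $\varepsilon:=n^{-1/4}/2$ and $J:=\{y:|\theta(y)-1|\le\varepsilon\}$. By Lemma \ref{outside}, the complement of $J$ contributes at most $Kn^{-3/4}C^*$ to \eqref{regret}. By Lemma \ref{key},
\begin{equation}\label{window}
\int_J\frac m2\,\diff H\le\frac{1+\varepsilon}{(1-\varepsilon)^2}C^*\le(1+10\varepsilon)C^* .
\end{equation}
Fix $y\in J$, and write $u:=|\theta(y)-1|$ and $s:=\sqrt{m(y)-1}$. Note that $s\le m(y)/2$. We may assume $u>0$. Cantelli's inequality gives
\begin{equation}\label{cantelli}
u\,p_n(y)\le\frac{us^2/n}{s^2/n+u^2}\le\frac s{2\sqrt n}\le\frac1{2\sqrt n}\cdot\frac{m(y)}2 .
\end{equation}
Together with \eqref{window}, this proves the first bound.

For the second, we use Nagaev's non-uniform Berry--Esseen inequality \cite[Chapter V]{Petrov}. It states that, for i.i.d.\ variables $\eta_i$ with mean $0$ and variance $1$,
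\[
\Big|\p\Big(n^{-1/2}\sum_{i\le n}\eta_i\ge z\Big)-\Nbar(z)\Big|\le\frac{K\,\E|\eta_1|^3}{\sqrt n\,(1+|z|)^3},\qquad z\in\R.
\]
Lemma \ref{backtest}(ii) shows that, whenever $|\theta(y)-1|\le1/2$,
\begin{equation}\label{moments}
\E\big[(\xi(y)/F(y))^j\big]\le j!\Big(1+\frac3{2(\beta-1)}\Big)^j .
\end{equation}
Suppose $s>\gamma_*$. Then the variables $\pm(\xi(y)/F(y)-1)/s$ have third absolute moment at most $K_\beta$. With $z=u\sqrt n/s$, we obtain
\[
u\,p_n(y)\le\frac s{\sqrt n}\Big(z\Nbar(z)+\frac{K_\beta}{\sqrt n}\Big)\le\Big(\frac{\gamma_*}{\sqrt n}+\frac{K_\beta}n\Big)\frac{m(y)}2 .
\]
If $s\le\gamma_*$, the same final bound follows from the estimate $s/(2\sqrt n)$ in \eqref{cantelli}, because $m\ge1$. Integrating over $J$ and using \eqref{window} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We use Le Cam's two-point method. Let $x=0$, $u\in(0,1)$ and $a>0$. Consider
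\[
X_t=(\delta+a^2)t-aP_t,
\]
where $P$ is a Poisson process whose rate $\lambda$ is one of $\lambda_\pm:=(1\pm u)/k$. We let $a\downarrow0$ with everything else fixed. Note that $Q_t\le a^2t$.

We first bound $C^*$. Paying at rate $\delta$ at all times and reflecting at zero gives $V=Q_\cdot$ and $R\le aP$. Its cost is therefore at most $a^2/q+ak\lambda$. Under $\pi^a$, the surplus is at most $a+a^2t$. Each injection is at most $a$, and occurs only at a claim arriving within $a/\delta$ of the previous claim or of time $0$. So $B(a)=o(a)$ and $C(a)\le a+o(a)$. Thus
\begin{equation}\label{Cupper}
C^*\le a\min\{1,k\lambda\}+o(a).
\end{equation}

Now take any rule $\pi$, and put $\phi_t:=\min\{1,V_t/a\}$. A claim at time $t$ forces an injection of at least $(a-V_{t-})^+$. By the compensation formula,
\[
C(\pi)\ge a\,\E\big[\phi_{\eq}+k\lambda(1-\phi_{\eq})\big].
\]
By \eqref{Cupper}, the relative regret is at least $u\,\E_+[1-\phi_{\eq}]-o(1)$ under $\lambda_+$, and at least $u\,\E_-[\phi_{\eq}]-o(1)$ under $\lambda_-$. The $o(1)$ terms do not depend on $\pi$.

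For each $t$, the variable $\phi_t$ is a randomized test between the two rates, based on a Poisson process observed for a total time $T+t$. The total count is a sufficient statistic. Hence $\E_+[1-\phi_t]+\E_-[\phi_t]\ge1-d_t$, where $d_t$ is the total variation distance between the Poisson laws with means $(1\pm u)(n+t/k)$. Averaging the two regrets and letting $a\downarrow0$ gives
\begin{equation}\label{lecam}
\mathcal R_n\ge\frac u2\int_0^\infty qe^{-qt}(1-d_t)\diff t .
\end{equation}

The Hellinger affinity of these two laws is
\[
\exp\big\{-(n+t/k)\big(1-\sqrt{1-u^2}\big)\big\}\ge e^{-(n+t/k)u^2}.
\]
Also, $1-d_t$ is at least half the square of the affinity \cite[Lemma 2.3]{Tsybakov}. Put $\bar n:=n+1/(\beta-1)$. By Jensen's inequality, $\mathcal R_n\ge\frac u4e^{-2\bar nu^2}$. The choice $u=1/(2\sqrt{\bar n})$ gives the first bound, since $e^{-1/2}/8>1/14$.

For the second, take $u=z/\sqrt n$ with $z>0$ fixed. The likelihood ratio is monotone, so $d_t$ is the largest difference between the two distribution functions. By the central limit theorem, $1-d_t\to2\Nbar(z)$ for each $t$. Fatou's lemma in \eqref{lecam} gives $\liminf\sqrt n\,\mathcal R_n\ge z\Nbar(z)$, and we maximize over $z$.
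\end{proof}

\begin{remark}
The models used for the lower bound satisfy the assumptions of \cite{PYY}, and only their claim frequency is unknown. To first order, the minimax relative regret over all L\'evy processes with finite mean is thus the same as over this elementary family. Heavy tails, upward jumps, a Gaussian part and infinite activity do not increase it.
\end{remark}

\section{The Spectrally Negative Case}\label{sec_sn}

The least favorable models above vary with $n$. For a fixed model of \cite{PYY}, the rule converges faster without any change.

\begin{theorem}\label{fast}
Let $X\in\mathcal X$ be spectrally negative with non-monotone paths. If it has bounded variation, assume that its drift exceeds $\delta$. Then, for fixed $q,\beta,\delta$ and $x\ge0$, we have $v(x)-v_{\hat\pi}(x)=O(1/n)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $W$ be the $q$-scale function of $X$. Let $\Phi<\varphi$ be the positive points at which the Laplace exponents of $X$ and $Y$, respectively, equal $q$. Put $I(b):=\int_0^\infty e^{-\varphi y}W(y+b)\diff y$, so that $I'=\varphi I-W>0$. By \cite[Theorem 5(ii)]{KL}, in the form given in \cite[Lemma 4.3]{PYY},
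\[
\nu(b)=1+q\int_0^bW(y)\diff y-\frac{qW(b)I(b)}{I'(b)} .
\]

Let $\chi$ be the right derivative of $\log W$. By \cite[Section 8.2]{Kyp}, $\chi(b)-\Phi$ is the rate of excursions from the supremum deeper than $b$, under the Esscher transform with parameter $\Phi$. It is therefore finite and nonincreasing. It is strictly positive because $X$ is not a subordinator. It tends to $0$ because the transformed process drifts to $+\infty$.

In particular, $\nu$ is locally Lipschitz on $(0,\infty)$. Using $I''=\varphi I'-W'$, we find, for a.e.\ $b$,
\[
\nu'(b)=-\frac{q\varphi I(b)W(b)}{I'(b)^2}\int_0^\infty e^{-\varphi y}W(y+b)\,[\chi(b)-\chi(y+b)]\diff y .
\]
On $(b^*/2,b^*+1)$, the factor in front of the integral is bounded away from zero. Indeed, $b^*=0$ occurs only for bounded variation \cite[Lemma 4.2]{PYY}, and then $W(0)>0$. The integral is also bounded away from zero: its integrand is nonnegative, $\chi(b)\ge\chi(b^*+1)>\Phi$, and $\chi(y+b)\le\chi(y)\to\Phi$ as $y\to\infty$.

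So $\theta'$ is bounded above by a negative constant on this interval. Hence there are $\varepsilon\in(0,1/2]$ and $M<\infty$ such that
\[
\mathrm{Leb}\{y>0:|\theta(y)-1|\le u\wedge\varepsilon\}\le Mu,\qquad u>0 .
\]
By Lemma \ref{outside}, the set $\{|\theta-1|>\varepsilon\}$ contributes $O(1/n)$ to \eqref{regret}. On its complement, \eqref{moments} and Markov's inequality for the fourth moment give $p_n\le K_\beta n^{-2}|\theta-1|^{-4}$. Since $\diff H\le\diff y$, the part where $\sqrt n\,|\theta-1|\le1$ contributes at most $M/n$. For $j\ge1$, the part where $2^{j-1}<\sqrt n\,|\theta-1|\le2^j$ contributes at most $K_\beta M4^{-j}/n$. Summing over $j$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec_conc}

We determined the first-order asymptotics of the minimax relative regret in the bail-out dividend problem with a bounded dividend rate, over all L\'evy processes with finite mean. An asymptotically minimax rule needs no estimate of the L\'evy triplet and has no tuning parameter. It counts ruins in a back-test and compares their frequency with $q/(\beta-1)$.

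Two questions are left open. First, the finite-sample bounds in Theorem \ref{main} agree up to an absolute factor when $T\ge1/q$. For shorter records and $\beta$ close to $1$, a rule that keeps updating its threshold may do better than ours. Second, we assumed that the record is observed continuously, and we have not determined what is lost when it is sampled at discrete times.

\end{document}
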